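# Learning to Allocate $k$ Units from Total Rewards: The Exact Order of the Minimax Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller holds $k$ identical units and faces $n$ requests whose values are independent draws from unknown distributions. In each of $T$ rounds it commits to a table of bid prices and observes only the total accepted value. This is the $k$-unit prophet problem with bandit feedback. We prove that its minimax regret is
$$\Theta\Big(nk\sqrt{T\min\{k,\log T\}}\Big),$$
with absolute constants, when $n\ge12$, $2\le k\le n/2$, and $T$ exceeds a fixed polynomial in $n$. The upper bound holds for every $k$ and is attained in polynomial time. Because each value is seen before the allocation decision, a slightly wrong table loses little on every sample path. One crude model can therefore be frozen and reused, with only a linear correction left to learn. An exchange argument determines how many coordinates of that correction matter, and the lower bound matches this count.

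## 1. Introduction

A seller with limited stock must accept or reject each request without knowing which requests will follow. Seats, hotel rooms, and advertising slots are sold this way. When request values are independent with known distributions, dynamic programming gives an optimal bid price for each period and inventory level (Derman et al. 1972). When the distributions are unknown, these prices must be learned over repeated selling seasons. Gatmiry et al. (2024) introduced the version in which the learner sees only the reward of each season. For one unit, they proved regret bounds of $O(n^3\sqrt T\log T)$ and $\Omega(\sqrt T)$.

Two questions remain for a seller with several units. The first is the minimax regret. A table now has $nk$ entries, and the learner sees a single sum that reveals neither the accepted requests nor the inventory path. The second is whether the optimal order can be reached efficiently, since the expected reward is neither continuous nor concave in the table.

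Our starting point is an idea of Wang et al. (2026), who study actor–critic learning for allocation against an adversary. Since a request is observed before it is served, the optimal decision depends on the future only through continuation values. They write a policy's value error as a sum of local divergences that vanish to second order at equilibrium, which allows a critic to be frozen and reused. We apply an unregularized, pathwise form of this idea to bandit learning. It leads to three contributions.

**A learning framework.** We fit an empirical model once, from about $nT^{2/5}$ rounds. Near the optimum, its error is linear in the inventory distribution up to a negligible remainder. The linear part is learned by an elimination method whose steps are linear programs.

**The effective dimension.** Two near-optimal tables that face the same requests rarely hold inventories on opposite sides of a large step in the bid prices. Hence only $O(\min\{k,\sqrt{k\log T}\})$ inventory levels per period need a parameter. The learner can find these levels without knowing the bid prices.

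**Matching bounds.** Theorems 1 and 2 determine the minimax regret up to an absolute constant. The factor $\sqrt{\log T}$ is necessary until $T$ is exponential in $k$, after which the rate is $nk^{3/2}\sqrt T$. Both theorems assume $T\ge n^{C_0}$ for a large constant $C_0$, which we do not optimize.

### 1.1 Literature

**Prophet problems with richer feedback.** With full samples, Guo et al. (2021) analyze the product of the empirical distributions, and Jin et al. (2024) show that the single-unit sample complexity does not depend on $n$. Under semi-bandit feedback, the learner sees each value it inspects. For one unit, the regret has been reduced from $\tilde O(n\sqrt T)$ (Agarwal et al. 2024) to $\tilde O(\sqrt{nT})$ (Liu et al. 2025) and $\tilde O(\sqrt T)$ (Wang 2026). Hu and Ghuge (2026) and Zhuo and Nagarajan (2026) treat general monotone problems. These methods use individual values in every round, which our learner can obtain only by giving up reward.

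**Learning from total rewards.** The closest work is Gatmiry et al. (2024). We borrow their initial sampling stage, and they already exploit the smallness of a product of two estimation errors. Zhuo et al. (2026) obtain $\tilde O(\sqrt T)$ regret for episodic MDPs in which only the total reward is seen. Their general bound is exponential in the horizon, and they improve it for ordered MDPs, which model the $k$-unit problem. These papers do not determine the minimax order in $n$ and $k$.

**Linear bandits.** We use phased elimination under misspecification (Lattimore et al. 2020), with errors proportional to the suboptimality gap as in Liu et al. (2023). Exploration controls a Gaussian width, following Katz-Samuels et al. (2020), through a randomized form of the design algorithm of Wynn (1970). Confidence levels are tuned to avoid logarithms, in the spirit of Audibert and Bubeck (2009). The lower bound uses the coordinatewise testing argument familiar from linear bandits (Dani et al. 2008). The difficulty there is to embed the tests in an allocation problem whose total reward is observed exactly.

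## 2. Model Formulation

Requests $i=1,\dots,n$ arrive in order with independent values $X_i\in[0,1]$. The seller has $k\le n$ units. A *table* $\tau$ gives a threshold $\tau_i(s)\in[0,1]$ for each period $i$ and inventory $s\in\{1,\dots,k\}$, and we put $\tau_i(0)=1$. The inventories, decisions, and total reward are
$$S_1=k,\qquad A_i=\mathbf 1\{X_i>\tau_i(S_i)\},\qquad S_{i+1}=S_i-A_i,\qquad Y=\sum_iA_iX_i .$$
Let $R(\tau)=\mathbb EY$, let $V^*$ be the largest expected reward of any online policy, and let $\Delta(\tau)=V^*-R(\tau)$.

The learner knows $n,k,T$. In round $t$ it chooses a table $\tau^t$, possibly at random. Fresh values are drawn, and it observes only $Y$. Its regret is $\mathbb E\sum_{t\le T}\Delta(\tau^t)$. We write $\mathrm{Reg}^*(n,k,T)$ for the infimum over learners of the worst-case regret over value distributions.

Throughout, $C$ and $c$ are positive absolute constants, and $Q$ denotes any quantity bounded by $C(n\log T)^C$. All three may change between lines. We assume $n\ge2$ and $T\ge n^{C_0}$. The constant $C_0$ is chosen last, so each of the finitely many expressions $QT^{-c}$ below is as small as required. Proofs are in the appendices.

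### 2.1 Bid prices and dynamic programming

Let $V_i(s)$ be the optimal value from period $i$ with $s$ units, so $V^*=V_1(k)$. Define the marginal values $v_i(s)=V_i(s)-V_i(s-1)$, with $v_i(0)=1$. The *bid prices* are $b_i(s)=v_{i+1}(s)$. With $g_i(x)=\mathbb E(X_i-x)_+$, backward induction gives
$$V_i(s)=V_{i+1}(s)+g_i(b_i(s)),\qquad v_i(s)=\mathbb E\,\mathrm{clip}\big(X_i;\,b_i(s),\,b_i(s-1)\big). \tag{1}$$
The first equation holds for $s\ge0$ and the second for $s\ge1$, where $\mathrm{clip}(x;a,a')$ is the projection of $x$ onto $[a,a']$. In particular,
$$v_{i+1}(s)\le v_i(s)\le v_{i+1}(s-1). \tag{2}$$
Thus $V_i$ is concave and $b_i(s)$ is nonincreasing in $s$. The table $b$ is optimal.

### 2.2 Pathwise loss and near-optimal tables

Along the path of a table $\tau$, put $B_i=b_i(S_i)$ and
$$\ell_i=(X_i-B_i)_+-A_i(X_i-B_i),\qquad \Lambda^\tau=\sum_i\ell_i .$$
The term $\ell_i$ equals $|X_i-B_i|$ if the decision is on the wrong side of the bid price, and zero otherwise. Hence $0\le\ell_i\le|\tau_i(S_i)-B_i|$.

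**Proposition 1 (Pathwise loss).** *For every table and every value vector in $[0,1]^n$,*
$$Y=V^*+\sum_i\big\{(X_i-B_i)_+-g_i(B_i)\big\}-\Lambda^\tau. \tag{3}$$
*In particular, $\Delta(\tau)=\mathbb E\Lambda^\tau$.*

This identity is a form of the performance difference lemma (Kakade and Langford 2002) and is related to compensated coupling (Vera and Banerjee 2021). It plays the role of the conditional KL identity of Wang et al. (2026). Since it holds on every path, we may integrate it under an estimated distribution.

**Proposition 2 (Exchange).** *Run tables $\tau,\tau'$ on the same values, with inventories $S_i,S_i'$. For every $i$ and $0\le s<k$,*
$$\{b_i(s)-b_i(s+1)\}\Pr(S_i\le s-1,\ S_i'\ge s+2)\le\Delta(\tau)+\Delta(\tau').$$

**Proposition 3 (Fluctuations).** *Let $t\ge0$.*

*(a) If $\Lambda^\tau\le1$ on every path, then $\Pr(|Y-V^*|>1+t)\le2e^{-t^2/(8k)}$.*

*(b) If $\tau_j(s)$ is nonincreasing in $s$ for all $j$, then $\Pr(|S_i-\mathbb ES_i|>t)\le2e^{-t^2/(4k)}$ under any product distribution.*

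## 3. A Learning Framework with a Frozen Model

### 3.1 The frozen model and its error

Set
$$m=\lceil T^{2/5}\rceil,\qquad \alpha=T^{-1/20},\qquad \kappa=\sqrt{\frac{\log(4nT)}{2m}},\qquad \varepsilon_0=3n^2\kappa .$$
The table with threshold $0$ in period $i$ and $1$ elsewhere returns $Y=X_i$. A *pilot* of $nm$ rounds thus collects $m$ samples of each value. Hats denote quantities computed under the product of the $n$ empirical distributions. This model is never refitted.

Let $\Pi$ consist of the tables with entries in $\{0,1/T,\dots,1\}$ that satisfy $\|\tau-\hat b\|_\infty\le n\kappa+1/T$. A *policy* $\mu$ is a distribution over $\Pi$, and $R,\hat R,\Delta$ extend to policies by averaging. Write
$$F_i^\mu(s)=\widehat{\Pr}_\mu(S_i\le s).$$
Let $\tau^*$ be the table $b$ rounded down to the grid.

**Proposition 4 (Error of the frozen model).** *On a pilot event $\mathcal E$ of probability at least $1-1/T$, the following hold.*

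*(a) We have $\tau^*\in\Pi$ and $\Delta(\tau^*)\le n/T$. Every $\tau\in\Pi$ has $\Lambda^\tau\le\varepsilon_0\le1$ on every path.*

*(b) There are numbers $\vartheta_0$ and $\vartheta_i(s)$, with $|\vartheta_i(s)|\le\kappa\{b_i(s)-b_i(s+1)\}$, such that every policy satisfies*
$$\Big|R(\mu)-\hat R(\mu)-\vartheta_0-\sum_{i=1}^n\sum_{s=0}^{k-1}\vartheta_i(s)F_i^\mu(s)\Big|\le\alpha\Delta(\mu)+\frac{Q\alpha}{\sqrt T}.$$

*(c) For all policies $\mu,\mu'$, all $i$, and $0\le s<k$,*
$$\{b_i(s)-b_i(s+1)\}\{F_i^\mu(s-1)-F_i^{\mu'}(s+1)\}\le2\Delta(\mu)+2\Delta(\mu')+Q/m .$$

### 3.2 Elimination with selected inventory levels

The learner maintains a set $\mathcal P$ of active policies. Let $\overline F_i(s)$ and $\underline F_i(s)$ be the maximum and minimum of $F_i^\mu(s)$ over $\mathcal P$. For $0\le s<k$, *keep* the pair $(i,s)$ if
$$\overline F_i(s)-\underline F_i(s)>\frac1\alpha\Big\{\big(\overline F_i(s-1)-\underline F_i(s+1)\big)_++\frac2T\Big\}. \tag{4}$$
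The feature vector $x(\mu)$ consists of a constant $1$ and the numbers $F_i^\mu(s)$ at the kept pairs. Put
$$h=2\sqrt{k\log(2T)},\qquad d=1+n\min\{k,\,2h+45\}.$$

**Proposition 5 (Effective dimension).** *Suppose that $\mathcal E$ holds, $\tau^*\in\mathcal P$, and $\Delta\le\varepsilon$ on $\mathcal P$, where $\varepsilon\ge T^{-1/2}$. Then $x(\mu)$ has at most $d$ coordinates, and some vector $\vartheta$ satisfies*
$$|R(\mu)-\hat R(\mu)-\langle x(\mu),\vartheta\rangle|\le Q\alpha\varepsilon\qquad\text{for all }\mu\in\mathcal P .$$

The next result selects exploratory policies using only linear optimization. Matrices are restricted to the span of the features, and $\|x\|_{\Sigma^{-1}}^2=x^\top\Sigma^{-1}x$.

**Proposition 6 (Exploration design).** *Let $\mathcal X$ be a compact set of vectors with at most $nk+1$ coordinates, spanning a space of dimension $D\ge1$. With $Q$ linear optimizations over $\mathcal X$, a randomized procedure finds a distribution on at most $CD\log(2D)$ points of $\mathcal X$ with invertible second-moment matrix $\Sigma$. With probability at least $1-1/T$,*
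$$\max_{x\in\mathcal X}\|x\|_{\Sigma^{-1}}\le6D,\qquad \mathbb E_{z\sim N(0,I)}\max_{x\in\mathcal X}|\langle z,\Sigma^{-1/2}x\rangle|\le10D. \tag{5}$$

**Algorithm 1 (Frozen-model elimination).** Let $\varepsilon_*=d\sqrt{k/T}$, $\varepsilon_j=2^{-j}\varepsilon_0$, and $\delta_j=(\varepsilon_*/\varepsilon_j)^2$. Let $C_1$ be a large absolute constant. Stop as soon as $T$ rounds have been played.

1. Run the pilot. Let $\mathcal P_0$ contain all policies.
2. For $j=0,1,\dots$, while $\varepsilon_j\ge\varepsilon_*$:
   - Select features by applying (4) to $\mathcal P_j$. Compute a design on $x(\mathcal P_j)$ by Proposition 6, with policies $\mu^a$ and weights $\lambda_a$.
   - Put $N_j=\lceil C_1kd^2\varepsilon_j^{-2}\log(4/\delta_j)\rceil$. Play each $\mu^a$ for $\lceil\lambda_aN_j\rceil$ rounds.
   - Regress $Y-\hat R(\mu)$ on $x(\mu)$ by least squares over these rounds. With estimate $\hat\vartheta$, set $f_j(\mu)=\hat R(\mu)+\langle x(\mu),\hat\vartheta\rangle$.
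   - Set $\mathcal P_{j+1}=\{\mu\in\mathcal P_j:f_j(\mu)\ge\max_{\mathcal P_j}f_j-\varepsilon_j/4\}$.
3. Play any active policy in the remaining rounds.

**Theorem 1 (Upper bound).** *For $n\ge2$, $1\le k\le n$, and $T\ge n^{C_0}$, Algorithm 1 has regret at most*
$$C\,nk\sqrt{T\min\{k,\log T\}}$$
*on every instance. It can be implemented with polynomially many arithmetic operations, random draws, and linear programs, each of size polynomial in $n$ and $T$.*

**Why one model fit suffices.** The nonlinear part of the model's error is $\hat{\mathbb E}\Lambda^\tau-\mathbb E\Lambda^\tau$. The variable $\Lambda^\tau$ is nonnegative, its range is at most $Qm^{-1/2}$, and its mean is the suboptimality gap. Its estimation error is therefore a small fraction of the gap plus a term of order nearly $m^{-3/2}$. This permits a pilot that is much shorter than $\sqrt T$ rounds.

**Why most inventory levels need no parameter.** Dropping $(i,s)$ matters only if active policies differ in $F_i(s)$ and the bid price has a step at $s$. When (4) fails, the difference is either negligible or remains visible after shifting the two inventories apart. In the second case, Proposition 2 shows that the step is correspondingly small.

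## 4. Lower Bound and Operational Implications

**Theorem 2 (Lower bound).** *For $n\ge12$, $2\le k\le n/2$, and $T\ge n^{C_0}$, every learner has regret at least $c\,nk\sqrt{T\min\{k,\log T\}}$ on some instance.*

**Corollary 1 (Minimax regret).** *Under the conditions of Theorem 2,*
$$\mathrm{Reg}^*(n,k,T)=\Theta\Big(nk\sqrt{T\min\{k,\log T\}}\Big).$$

The hard instances spend half of the stock on requests that add noise of order $\sqrt k$ to the total. The remaining inventory is spread binomially. At many pairs of period and inventory, a possible request value lies just above or just below the bid price. Neighboring requests are adjusted so that these hidden signs leave the optimal value unchanged. Each sign then costs order $\sqrt{kT}$ in regret.

**Insight 1: Rare inventory levels cost as much as common ones.** A rare level can hide a proportionally larger pricing error. Every level with probability at least $T^{-c}$ in the upper tail of the binomial therefore contributes equally. There are order $\min\{k,\sqrt{k\log T}\}$ such levels, which explains the logarithm and its eventual saturation.

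**Insight 2: Request-level records are worth a polynomial factor.** For fixed $k$, semi-bandit feedback gives regret $\tilde O(\sqrt{nT})$ (Hu and Ghuge 2026). In the range of Theorem 2, observing only totals multiplies the regret by at least $\sqrt n$, up to logarithms.

## 5. Conclusion

We determined the minimax regret of the $k$-unit prophet problem with bandit feedback up to a constant factor, and attained it in polynomial time. The rate is the product of an effective dimension $n\min\{k,\sqrt{k\log T}\}$, a noise level $\sqrt k$, and $\sqrt T$. The characterization covers threshold tables with $2\le k\le n/2$ and polynomially large $T$. Some condition on $T$ is necessary, since regret never exceeds $kT$. We do not determine the rate for $T<n^{C_0}$.

## References

Agarwal A, Ghuge R, Nagarajan V (2024) Semi-bandit learning for monotone stochastic optimization. *FOCS*.

Audibert JY, Bubeck S (2009) Minimax policies for adversarial and stochastic bandits. *COLT*.

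Awerbuch B, Kleinberg R (2008) Online linear optimization and adaptive routing. *J. Comput. System Sci.* 74.

Dani V, Hayes TP, Kakade SM (2008) Stochastic linear optimization under bandit feedback. *COLT*.

Derman C, Lieberman GJ, Ross SM (1972) A sequential stochastic assignment problem. *Management Sci.* 18.

Gatmiry K, Kesselheim T, Singla S, Wang Y (2024) Bandit algorithms for prophet inequality and Pandora's box. *SODA*. arXiv:2211.08586.

Guo C, Huang Z, Tang ZG, Zhang X (2021) Generalizing complex hypotheses on product distributions: Auctions, prophet inequalities, and Pandora's problem. *COLT*.

Hoeffding W (1963) Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.

Hu T, Ghuge R (2026) Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback. arXiv:2610.17320.

Jin B, Kesselheim T, Ma W, Singla S (2024) Sample complexity of posted pricing for a single item. arXiv:2406.00819.

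Kakade S, Langford J (2002) Approximately optimal approximate reinforcement learning. *ICML*.

Katz-Samuels J, Jain L, Karnin Z, Jamieson K (2020) An empirical process approach to the union bound: Practical algorithms for combinatorial and linear bandits. *NeurIPS*.

Lattimore T, Szepesvári C, Weisz G (2020) Learning with good feature representations in bandits and in RL with a generative model. *ICML*.

Liu C, Yin M, Wang YX (2023) No-regret linear bandits beyond realizability. *UAI*.

Liu J, Chen Z, Wang K, Luo H, Ratliff LJ (2025) Improved regret and contextual linear extension for Pandora's box and prophet inequality. *NeurIPS*. arXiv:2505.18828.

Massart P (1990) The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18.

Vera A, Banerjee S (2021) The Bayesian prophet: A low-regret framework for online decision making. *Management Sci.* 67.

Vershynin R (2018) *High-Dimensional Probability*. Cambridge University Press.

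Wang K (2026) Optimal no-regret learning for repeated prophet inequality. arXiv:2609.23265.

Wang Z, Li H, Chen N, Song J (2026) Reinforcement learning for online resource allocation against an adaptive adversary. arXiv preprint.

Wynn HP (1970) The sequential generation of D-optimum experimental designs. *Ann. Math. Statist.* 41.

Zhuo Z, Gupta A, Nagarajan V (2026) Learning Markov decision processes under fully bandit feedback. arXiv preprint.

Zhuo Z, Nagarajan V (2026) Near-optimal regret for semi-bandit learning of monotone stochastic problems. arXiv:2610.24446.

## Appendix A. Proofs for Section 2

**Proof of Proposition 1.** By (1),
$$V_{i+1}(S_{i+1})-V_i(S_i)=-A_iB_i-g_i(B_i).$$
Summing over $i$ gives $\sum_iA_iB_i=V^*-\sum_ig_i(B_i)$. Adding $\sum_iA_i(X_i-B_i)=\sum_i(X_i-B_i)_+-\Lambda^\tau$ gives (3). Each term in braces in (3) has mean zero because $X_i$ is independent of $S_i$. ∎

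**Proof of Proposition 2.** Construct two sellers with $k$ units each who see the same values. Through period $i$, both accept when both tables accept, and neither accepts when neither table does. When exactly one table accepts, the seller with more inventory accepts, with ties resolved in a fixed way.

The sellers' inventories differ by at most one and have the same sum as those of the tables. Hence every prescribed acceptance is feasible, and the two pairs earn the same total reward through period $i$. Let $I,I'$ be the sellers' inventories after that period.

If each seller then continues optimally, it earns at most $V^*$ in expectation. If the tables instead continue optimally, they earn at least $R(\tau)+R(\tau')$ together. Therefore
$$\mathbb E\big[V_{i+1}(I)+V_{i+1}(I')-V_{i+1}(S_{i+1})-V_{i+1}(S'_{i+1})\big]\le\Delta(\tau)+\Delta(\tau').$$
By concavity, the balanced pair $(I,I')$ maximizes the total value among pairs with the same sum. So the integrand is nonnegative.

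On the stated event, $S_{i+1}\le s-1$ and $S'_{i+1}\ge s+1$. Comparison with the pair $(S_{i+1}+1,S'_{i+1}-1)$ shows that the integrand is then at least
$$b_i(S_{i+1}+1)-b_i(S'_{i+1})\ge b_i(s)-b_i(s+1).\qquad∎$$

**Proof of Proposition 3.** Let $\mathbb E_j$ denote expectation given $X_1,\dots,X_{j-1}$. Suppose that $U_j\in[0,1]$ is adapted, $\sum_jU_j\le K$, and $c_j\in[-1,1]$ is predictable. Put $M=\sum_jc_j(U_j-\mathbb E_jU_j)$.

For $|y|\le1/2$ we have $e^{y-y^2}\le1+y$. Hence, for $|\lambda|\le1/2$,
$$\mathbb E_je^{\lambda c_jU_j-\lambda^2U_j}\le1+\lambda c_j\mathbb E_jU_j\le e^{\lambda c_j\mathbb E_jU_j}.$$
Iterating gives $\mathbb Ee^{\lambda M}\le e^{\lambda^2K}$. Taking $\lambda=\pm t/(2K)$ yields
$$\Pr(|M|>t)\le2e^{-t^2/(4K)},\qquad 0\le t\le K .$$
Both claims are trivial for $t>k$, so assume $t\le k$.

For (a), take $c_j=1$ and $U_j=(X_j-B_j)_+\le A_j+\ell_j$. We may take $K=2k$, and (3) gives $|Y-V^*|\le|M|+1$.

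For (b), the map $s\mapsto s-\mathbf 1\{x>\tau_j(s)\}$ has increments in $\{0,1\}$ for every $x$. Thus the expectation of $S_i$ is a $1$-Lipschitz function of the inventory in any earlier period. The Doob martingale of $S_i$ therefore has the form above, with $U_j=A_j$ and $K=k$. ∎

## Appendix B. Analysis of the Learning Framework

### B.1 Accuracy of the frozen model

**Lemma B.1.** *Fix $G:[0,1]^n\to[0,K]$, $a\in(0,1]$, and $L>0$. With probability at least $1-2e^{-L}$,*
$$|\hat{\mathbb E}G-\mathbb EG|\le a\,\mathbb EG+\frac{KL}{am}.$$

**Proof.** Let $\bar G$ be the mean of $m$ independent copies of $G$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$\mathbb E\exp\{\pm am(\bar G-\mathbb EG)/K\}\le\exp\{a^2m\,\mathbb EG/K\}.$$
Shift each of the $n$ sample lists cyclically, and average $G$ over the $m$ aligned tuples. Each choice of shifts gives a variable distributed as $\bar G$, and $\hat{\mathbb E}G$ is the average over all choices. As in Hoeffding (1963), Jensen's inequality transfers the displayed bound to $\hat{\mathbb E}G$. Markov's inequality completes the proof. ∎

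**Proof of Proposition 4.** An empirical distribution function has uniform error above $\kappa$ with probability at most $2e^{-2m\kappa^2}$ (Massart 1990). So all $n$ errors are at most $\kappa$ with probability at least $1-1/(2T)$.

Let $\Pi^\circ$ be the deterministic set of grid tables within $3n\kappa$ of $b$. It has at most $(T+1)^{nk}$ members, and each satisfies $\Lambda^\tau\le\varepsilon_0$. Apply Lemma B.1 with $L=Cn^2\log T$ to two families:

- the functions $\Lambda^\tau$ for $\tau\in\Pi^\circ$, with $a=\alpha$;
- the indicators of the events in Proposition 2 for $\tau,\tau'\in\Pi^\circ$, with $a=1$.

By a union bound, these estimates hold together with probability at least $1-1/(2T)$. Let $\mathcal E$ be the intersection of the two events.

*(a)* The function $\mathrm{clip}$ is $1$-Lipschitz in its endpoints for the maximum norm. Replacing $\mathbb E$ by $\hat{\mathbb E}$ changes its mean by at most $\kappa$. Thus (1) gives $\|\hat b-b\|_\infty\le n\kappa$, and so $\tau^*\in\Pi\subseteq\Pi^\circ$. Also $\Lambda^{\tau^*}\le n/T$.

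*(b)* Put $\xi_i(s)=(\hat g_i-g_i)(b_i(s))$. Integrate (3) under the empirical product law and use $R(\tau)=V^*-\mathbb E\Lambda^\tau$ to obtain
$$R(\tau)=\hat R(\tau)-\sum_i\hat{\mathbb E}\,\xi_i(S_i)+\big(\hat{\mathbb E}\Lambda^\tau-\mathbb E\Lambda^\tau\big).$$
The last term has absolute value at most $\alpha\Delta(\tau)+\varepsilon_0L/(\alpha m)$, and $\varepsilon_0L/(\alpha m)\le QT^{-11/20}=Q\alpha/\sqrt T$.

Set $\vartheta_i(s)=\xi_i(s+1)-\xi_i(s)$ and $\vartheta_0=-\sum_i\xi_i(k)$. Summation by parts gives
$$\hat{\mathbb E}\,\xi_i(S_i)=\xi_i(k)-\sum_{s=0}^{k-1}\vartheta_i(s)F_i^\tau(s).$$
Since $g_i(x)=\int_x^1\Pr(X_i>y)\,dy$, the function $\hat g_i-g_i$ is $\kappa$-Lipschitz. This bounds $|\vartheta_i(s)|$. Averaging over $\tau\sim\mu$ proves (b).

*(c)* For tables in $\Pi$,
$$F_i^\tau(s-1)-F_i^{\tau'}(s+1)\le\widehat{\Pr}(S_i\le s-1,\,S_i'\ge s+2)\le2\Pr(S_i\le s-1,\,S_i'\ge s+2)+L/m .$$
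Multiply by $b_i(s)-b_i(s+1)\in[0,1]$, apply Proposition 2, and average over $\tau\sim\mu$ and $\tau'\sim\mu'$. ∎

### B.2 Feature selection

**Proof of Proposition 5.** *Approximation.* Suppose $(i,s)$ is not kept. Apply Proposition 4(c) to policies attaining $\overline F_i(s-1)$ and $\underline F_i(s+1)$. Together with the failure of (4), this gives
$$|\vartheta_i(s)|\{\overline F_i(s)-\underline F_i(s)\}\le\frac\kappa\alpha\Big(4\varepsilon+\frac Qm+\frac2T\Big)\le Q\alpha\varepsilon .$$
Here we used $\kappa/\alpha\le Q\alpha$, $\kappa/(\alpha m)\le Q\alpha/\sqrt T$, and $\varepsilon\ge T^{-1/2}$. In Proposition 4(b), replace each such $F_i^\mu(s)$ by $\underline F_i(s)$ and absorb the term into the intercept. There are at most $nk$ replacements, so the total error is at most $Q\alpha\varepsilon$.

*Counting.* Fix $i$, and let $\bar s=\hat{\mathbb E}S_i$ under $\tau^*$. This table is nonincreasing in inventory, so Proposition 3(b) gives $\widehat{\Pr}(|S_i-\bar s|>h)\le1/T$.

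If $s-1\ge\bar s+h$, then $\overline F_i(s-1)\ge1-1/T$, because $\tau^*\in\mathcal P$. For a kept pair, (4) then implies
$$1-\underline F_i(s)>T^{1/20}\{1-\underline F_i(s+1)+1/T\}.$$
The sequence $1-\underline F_i(s)+1/T$ is nonincreasing and lies in $[1/T,2]$. It falls by a factor of at least $T^{1/20}$ at each such pair, so there are at most $21$ of them.

If $s+1<\bar s-h$, then $\underline F_i(s+1)\le1/T$. A kept pair satisfies $\overline F_i(s)>T^{1/20}\{\overline F_i(s-1)+1/T\}$, which again happens at most $21$ times.

At most $2h+3$ other values of $s$ remain. Period $i$ therefore has at most $\min\{k,2h+45\}$ kept pairs. ∎

### B.3 Exploration design

**Proof of Proposition 6.** Find the span of $\mathcal X$ by optimizing in directions orthogonal to the points already found. Then compute $D$ points of $\mathcal X$ such that every $x\in\mathcal X$ is a combination of them with coefficients in $[-2,2]$. This takes polynomially many linear optimizations (Awerbuch and Kleinberg 2008). Start from the uniform distribution on these points, with matrix $\Sigma_0$. Every $x\in\mathcal X$ has $\|x\|^2_{\Sigma_0^{-1}}\le4D^2$, so every design satisfies $\Sigma\preceq4D^2\Sigma_0$.

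At the current design $\Sigma$, draw $z\sim N(0,I)$ and find a maximizer $x_z$ in
$$\Phi(z)=\max_{x\in\mathcal X}|\langle z,\Sigma^{-1/2}x\rangle| .$$
If $\|x_z\|^2_{\Sigma^{-1}}\ge4D$, mix $x_z$ into the design with weight $a=1/(2D)$. Stop after $\lceil C\log(nT)\rceil$ consecutive draws without an update.

An update multiplies $\det\Sigma$ by
$$(1-a)^{D-1}\big(1-a+a\|x_z\|_{\Sigma^{-1}}^2\big)\ge\tfrac12\cdot\tfrac52 .$$
Hence there are at most $CD\log(2D)$ updates. By a union bound over the designs visited, with probability at least $1-1/T$ the final design satisfies $\Pr_z(\|x_z\|^2_{\Sigma^{-1}}<4D)\ge3/4$.

Also $\Pr(\|z\|^2\le4D)\ge3/4$, so Cauchy–Schwarz gives $\Pr(\Phi(z)\le4D)\ge1/2$. The median of $|N(0,1)|$ exceeds $2/3$, which forces $\|x\|_{\Sigma^{-1}}\le6D$ for every $x\in\mathcal X$. Thus $\Phi$ is $6D$-Lipschitz, and its standard deviation is at most $6D$ by the Gaussian Poincaré inequality. A mean and a median differ by at most one standard deviation, so $\mathbb E\Phi\le10D$. ∎

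### B.4 Regret and running time

We use Talagrand's comparison inequality in the following form (Vershynin 2018, Section 8.6). Let $(Z_y)$ be a process indexed by $\mathcal Y\cup\{0\}\subset\mathbb R^D$, with $Z_0=0$ and sub-Gaussian norms $\|Z_y-Z_{y'}\|_{\psi_2}\le K\|y-y'\|$. Then, for $t\ge0$ and $z\sim N(0,I)$, with probability at least $1-2e^{-t^2}$,
$$\sup_{y\in\mathcal Y}|Z_y|\le CK\Big(\mathbb E\sup_{y\in\mathcal Y}|\langle z,y\rangle|+t\sup_{y\in\mathcal Y}\|y\|\Big). \tag{6}$$

**Proof of Theorem 1.** The pilot costs at most $knm\le2nk\sqrt T$, and failure of $\mathcal E$ costs at most $k$ in expectation. Condition on a pilot in $\mathcal E$. Call $\mathcal P_j$ *valid* if it contains $\tau^*$ and $\Delta\le\varepsilon_j$ on it. The set $\mathcal P_0$ is valid by Proposition 4(a).

*One phase.* Suppose $\mathcal P_j$ is valid and its design satisfies (5). Proposition 5 applies, so $D\le d$. Since the design has at most $N_j$ support points, the phase lasts at most $2N_j$ rounds. Its Gram matrix $\Gamma=\sum_tx_tx_t^\top$ satisfies $\Gamma\succeq N_j\Sigma$. Write
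$$Y_t-\hat R(\mu_t)=\langle x_t,\vartheta\rangle+e_t+\zeta_t,\qquad |e_t|\le Q\alpha\varepsilon_j,\qquad \zeta_t=Y_t-R(\mu_t).$$
Given the design, the $\zeta_t$ are independent and centered. The tail bound in Proposition 3(a) is preserved by mixing tables, so $\|\zeta_t\|_{\psi_2}\le C\sqrt k$. For $x\in x(\mathcal P_j)$,
$$\langle x,\hat\vartheta-\vartheta\rangle=\sum_t(x^\top\Gamma^{-1}x_t)(e_t+\zeta_t),\qquad \sum_t(x^\top\Gamma^{-1}x_t)^2\le\frac{\|x\|^2_{\Sigma^{-1}}}{N_j}.$$
By Cauchy–Schwarz and (5), the errors $e_t$ contribute at most $6\sqrt2\,d\,Q\alpha\varepsilon_j$. Together with the approximation error at $x$ itself, this is at most $\varepsilon_j/32$.

Apply (6) to the noise term, with $y=\Sigma^{-1/2}x$ and $K=C\sqrt{k/N_j}$. With probability at least $1-\delta_j$, it is uniformly bounded by
$$Cd\sqrt{k\log(4/\delta_j)/N_j}\le\varepsilon_j/32,$$
provided $C_1$ is large. Allowing also for failure of the design, we have $|f_j-R|\le\varepsilon_j/16$ on $\mathcal P_j$ with conditional probability at least $1-\delta_j-1/T$.

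Since $\Delta(\tau^*)\le n/T\le\varepsilon_j/8$, this event gives
$$f_j(\tau^*)\ge V^*-\tfrac3{16}\varepsilon_j\ge\max_{\mathcal P_j} f_j-\tfrac14\varepsilon_j .$$
So $\tau^*$ survives. Every survivor has $R(\mu)\ge f_j(\tau^*)-\varepsilon_j/4-\varepsilon_j/16\ge V^*-\varepsilon_j/2$. Thus $\mathcal P_{j+1}$ is valid.

*Total regret.* Phases that begin with a valid set cost at most
$$\sum_{j:\,\varepsilon_j\ge\varepsilon_*}2N_j\varepsilon_j\le\frac{Ckd^2}{\varepsilon_*}=Cd\sqrt{kT}.$$
If validity is first lost in phase $j$, all later policies still belong to $\mathcal P_j$ and cost at most $T\varepsilon_j$ in total. The expected cost of such failures is at most
$$\sum_{j:\,\varepsilon_j\ge\varepsilon_*}(\delta_j+1/T)\,T\varepsilon_j\le2T\varepsilon_*+2 .$$
If validity is never lost, step 3 costs at most $T\varepsilon_*=d\sqrt{kT}$. Since $d\le Cn\sqrt{k\min\{k,\log T\}}$, the regret bound follows.

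*Running time.* Represent a policy by the numbers $y_i(s,u)=\widehat{\Pr}(S_i=s,\ \tau_i(s)=u)$, where $u$ ranges over the allowed grid thresholds. They satisfy the linear flow equations of the empirical model. Conversely, any nonnegative solution is realized by drawing the thresholds independently, with probabilities proportional to $y_i(s,\cdot)$, and arbitrarily where this vector is zero.

Both $\hat R$ and $F_i(s)$ are linear in $y$, and each of the $O(\log T)$ phases adds one linear constraint. Every optimization in the algorithm is therefore a linear program with $O(nkT)$ variables. ∎

## Appendix C. Analysis of the Lower Bound

### C.1 Information in a noisy total

Let $\varphi$ be the density on $[3/4,1]$ proportional to $(x-3/4)^4(1-x)^4$. The next lemma shows that, after noise is added, a tightly concentrated variable reveals little beyond its mean.

**Lemma C.1.** *Let $Z$ be a sum of $k'\ge1$ independent variables with density $\varphi$. Let $(u,W)$ be independent of $Z$, where $|u|\le1$, $\mathbb Eu=0$, and $W$ lies in an interval of length $\delta$. If $\Pr(Y\ne Z+W)\le\gamma$, then*
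$$\mathbb E\big[\mathbb E(u\mid Y)^2\big]\le C\Big\{\frac{(\mathbb E[uW])^2}{k'}+\delta^4+\gamma\Big\}.$$

**Proof.** After a translation, assume $W\in[0,\delta]$. Let $f$ be the density of $Z$, which is twice continuously differentiable. The ratios $(f'/f)(Z)$ and $(f''/f)(Z)$ are the conditional expectations, given $Z$, of $\varphi'/\varphi$ and $\varphi''/\varphi$ at any one summand. The first is therefore also the conditional expectation of an average of $k'$ independent centered variables. Jensen's inequality gives
$$\int\frac{f'^2}{f}\le\frac C{k'},\qquad\int\frac{f''^2}{f}\le C,\qquad\int\frac{f'^4}{f^3}\le C,$$
since the corresponding integrals for $\varphi$ are finite.

Let $\psi(y)=\mathbb E(u\mid Y=y)$, chosen with $|\psi|\le1$, and put $\chi=\mathbb E\psi(Y)^2$. For $x,x'\in[0,\delta]$,
$$f(y-x)\le8f(y-x')+8\big|f^{1/4}(y-x)-f^{1/4}(y-x')\big|^4 .$$
The last term has integral at most $8\delta^4\int|(f^{1/4})'|^4\le C\delta^4$. Multiply by $\psi(y)^2$, integrate, and average over $x'=W$. This gives
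$$\mathbb E\psi(Z+x)^2\le H^2:=8(\chi+\gamma)+C\delta^4,\qquad x\in[0,\delta].$$

Put $\Psi(x)=\int\psi(y)f(y-x)\,dy$. By Cauchy–Schwarz, $|\Psi'(0)|\le CH/\sqrt{k'}$, and $|\Psi''|\le CH$ on $[0,\delta]$. Taylor's formula and $\mathbb Eu=0$ yield
$$\chi=\mathbb E[u\psi(Y)]\le\mathbb E[u\Psi(W)]+2\gamma\le CH\Big(\frac{|\mathbb E[uW]|}{\sqrt{k'}}+\delta^2\Big)+2\gamma .$$
The product on the right is at most $H^2/16+C\{(\mathbb E[uW])^2/k'+\delta^4\}$. Moving the resulting term $\chi/2$ to the left proves the claim. ∎

### C.2 The hard instances

Put $r=\lfloor k/2\rfloor$, $J=\lfloor n/12\rfloor$, and
$$p=\frac1{40n^3},\qquad w=T^{-1/20},\qquad q=\frac{T^{-1/40}}n,\qquad \eta=c_1\sqrt{k/T},$$
where $c_1$ is a small absolute constant. Define
$$q_s=2^{-r}\binom rs,\qquad \mathcal U=\{s:r/2\le s\le r,\ q_s\ge q\},\qquad \mathcal I=\{1,\dots,J\}\times\mathcal U .$$
The standard binomial estimate $q_s\ge(r+1)^{-1}\exp\{-4(s-r/2)^2/r\}$, together with $\lceil r/2\rceil\in\mathcal U$, gives
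$$|\mathcal I|\ge c\,n\min\{k,\sqrt{k\log T}\}. \tag{7}$$

For $s\in\mathcal U$, put $\theta_s=\eta/(pq_s)$. Also put $\theta=\eta/(pq)\ge\theta_s$ and $\rho=5\theta/(wp)$, so that $\rho\le QT^{-17/40}$. Our assumption on $T$ ensures
$$\theta\le\frac w2,\quad \rho\le\frac1{10},\quad 10wr\le\frac14,\quad w^4\le\frac q4,\quad \eta|\mathcal I|\le w^5,\quad 5nk\rho w^4\le\eta. \tag{8}$$

Let $z_s=1/2-10ws$ for $1\le s\le r$. The requests arrive in the following order.

1. *Opening.* First come $k-r$ noise requests with density $\varphi$. Then come $r$ requests, each equal to $0$ or $1/2$ with equal probability.
2. *Middle.* Control requests occupy the periods $a_j=k+1+2j$ for $0\le j\le J$. Tie request $j$ occupies period $a_j-1$ for $1\le j\le J$.
3. *Closing.* There are $r$ deterministic requests with values $z_1,\dots,z_r$. Any remaining requests have value zero.

These fit, because $k+r+2J+1\le n$. At the start of the closing stage, the marginal values are $v(s)=z_s$ for $1\le s\le r$.

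A control request has a parameter $\lambda\in[-1,1]^r$. For each $s\in\{1,\dots,r\}$, it puts mass $p(1-\lambda_s)$ at $z_s+4w$ and mass $p(1+\lambda_s)$ at $z_s+6w$. Its remaining mass is at zero.

*Reference instance.* Set all control parameters to zero and work backward. Let $\beta_j(s)=v_{a_j}(s)$. Tie request $j$ puts mass $p$ at each of $\beta_j(1),\dots,\beta_j(r)$, and its remaining mass at zero. By (1), each middle request raises a marginal value $v(s)$, $1\le s\le r$, by at most $2rp\cdot10wr$. These marginal values therefore stay in $[z_s,z_s+w/2]$ throughout the middle stage.

*Perturbed instances.* For $\omega\in\{-1,1\}^{\mathcal I}$, change only the control requests. Choose them so that, for $0\le j\le J$ and $1\le s\le r$,
$$v_{a_j}(s)=\begin{cases}\beta_j(s)+\theta_s\omega_{j,s},&(j,s)\in\mathcal I,\\ \beta_j(s),&\text{otherwise.}\end{cases} \tag{9}$$

To see that this is possible, work backward again. Suppose (9) holds at the later control periods. Since (1) is nonexpansive, the bid prices in period $a_j$ at inventories $1,\dots,r$ are within $\theta$ of their reference values. Thus
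$$|b_i(s)-z_s|\le w,\qquad 1\le s\le r, \tag{10}$$
for $i=a_j$. Each pair of atoms $z_s+4w,\ z_s+6w$ then lies between $b_i(s)$ and $b_i(s-1)$. By (1), $v_{a_j}(s)$ equals its value at $\lambda=0$ plus $2wp\lambda_s$. The value at $\lambda=0$ is within $\theta$ of $\beta_j(s)$, so (9) is achieved with $|\lambda_s|\le\rho/5$. It follows that (10) holds in every middle period.

We record two properties.

**(P1)** The control request in period $a_j$ depends only on the signs indexed by $j$ and $j+1$. If $\omega'$ is obtained by flipping $\omega_{j,s}$, only the requests in periods $a_{j-1}$ and $a_j$ change. The likelihood ratio of the value vectors is therefore $1+\rho u$, where $|u|\le1$, $\mathbb E_\omega u=0$, and $u$ depends only on control values. The same bound holds for each suffix of the requests. So every $V_i(\cdot)$ changes by at most $k\rho$, and every bid price by at most $2k\rho$.

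**(P2)** In an opening period $i$, the inventory exceeds $k-i$. Repeated use of (2) gives $b_i(S_i)\le v_{k+1}(1)\le1/2-4w$. Rejecting a positive opening value thus incurs $\ell_i\ge4w$. The optimal table accepts all of them and reaches period $a_0$ with at most $r$ units. By (9) with $j=0$, $V^*$ does not depend on $\omega$.

### C.3 Near-optimal tables

Say that a table *errs* at $(j,s)\in\mathcal I$ if it treats the value $\beta_j(s)$ incorrectly in period $a_j-1$ at inventory $s$. That is, it accepts when $\omega_{j,s}=1$ or rejects when $\omega_{j,s}=-1$. Let $P_\omega^\tau$ be the law of $Y$.

**Lemma C.2.** *For every $\omega$ and every table $\tau$,*
$$\Delta_\omega(\tau)\ge\frac\eta2\,\#\{(j,s)\in\mathcal I:\tau\text{ errs at }(j,s)\}. \tag{11}$$
*If $\omega'$ differs from $\omega$ in one sign, then*
$$\mathrm{KL}(P_\omega^\tau\,\|\,P_{\omega'}^\tau)\le\frac{C\eta^2}k+Q\rho^2w^4+\frac{\rho^2}{w^5}\,\Delta_\omega(\tau). \tag{12}$$

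**Proof.** Expectations are under $\omega$ unless primed. By (P1), the likelihood ratio of $Y$ is $1+\rho\,\mathbb E(u\mid Y)$. Since $-\log(1+y)\le-y+y^2$ for $|y|\le1/2$,
$$\mathrm{KL}(P_\omega^\tau\,\|\,P_{\omega'}^\tau)\le\rho^2\,\mathbb E\big[\mathbb E(u\mid Y)^2\big]\le\rho^2. \tag{13}$$
If $\Delta_\omega(\tau)>w^5$, both claims follow from (8) and (13). Assume from now on that $\Delta_\omega(\tau)\le w^5$. By Markov's inequality, the event $G=\{\Lambda^\tau<w\}$ has probability at least $1-w^4$.

*Inventory probabilities.* On $G$, every positive opening value is accepted, by (P2). The inventory in period $a_0$ is then the number of zero opening values, which has law $(q_s)$. Independently of the opening, some middle value is positive with probability at most $2nrp\le1/(80n)$. For $s\in\mathcal U$, we have $w^4\le q_s/4$, and $q_{s'}\le q_s$ whenever $s'>s$. Hence
$$q_s/2\le\Pr(S_{a_j-1}=s)\le2q_s. \tag{14}$$
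An error at $(j,s)$ contributes $\Pr(S_{a_j-1}=s)\,p\,\theta_s\ge\eta/2$ to $\mathbb E\Lambda^\tau$. This proves (11).

*Change in the mean.* Let $\omega'$ flip the sign at $(j,s)$, and let $\Lambda,\Lambda'$ be the two pathwise losses of $\tau$. By (P1), $|\Lambda'-\Lambda|\le2nk\rho$ on every path.

On $G$, both losses vanish in the opening, and the inventory is at most $r$ afterwards. At these inventories, (9) shows that the bid prices after the opening differ only in period $a_{j-1}$, and at inventory $s$ in period $a_j-1$. Consider a value that can occur in one of these two situations. By (10), it lies on the same side of both bid prices and at distance at least $3w$ from them, unless it is the tie value $\beta_j(s)$ in period $a_j-1$. On $G$, a value at that distance is treated correctly under both instances.

Thus, on $G$,
$$|\Lambda'-\Lambda|\le\theta_s\mathbf 1\{S_{a_j-1}=s,\ X_{a_j-1}=\beta_j(s)\}.$$
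Since $V^*$ is the same in both instances, (14) and (8) give
$$\begin{aligned}\rho|\mathbb E[uY]|=|\mathbb E'\Lambda'-\mathbb E\Lambda|&\le\rho\,\mathbb E\Lambda+2\,\mathbb E|\Lambda'-\Lambda|\\&\le\rho w^5+4\eta+4nk\rho w^4\le5\eta.\end{aligned} \tag{15}$$

*Reduction to a noisy total.* On $G$, all $k$ units are sold. Otherwise some closing request with positive value is rejected. At the last such rejection, the inventory exceeds the number of later positive requests. The bid price is then zero and the loss is at least $1/4$, contradicting $G$.

Let $Z$ be the sum of the noise values. Let $W$ be the reward that $\tau$ earns when started with $r$ units just after the noise requests, clipped to $[r/2-10wr^2,\ r/2]$. Then $(u,W)$ is independent of $Z$. Every positive value other than a noise value lies in $[z_r,1/2]$, so $Y=Z+W$ on $G$.

Both $Y$ and $Z+W$ lie in $[0,k]$, and $\mathbb E[uZ]=0$. Hence (15) gives
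$$\rho|\mathbb E[uW]|\le5\eta+k\rho w^4\le6\eta .$$
Apply Lemma C.1 with $k'=k-r\ge k/2$, $\delta=10wr^2$, and $\gamma=w^4$. Substitution into (13) proves (12). ∎

### C.4 Averaging over the signs

**Proof of Theorem 2.** Fix a learner. We show that its regret is at least $\eta|\mathcal I|T/8$ for some $\omega$. We may assume that its regret is at most $\eta|\mathcal I|T$ for every $\omega$, since otherwise there is nothing to prove.

Let $\omega$ and $\omega'$ differ in one sign. By the chain rule and (12), the KL divergence between the laws of the whole interaction is at most
$$T\Big(\frac{C\eta^2}k+Q\rho^2w^4\Big)+\frac{\rho^2}{w^5}\,\eta|\mathcal I|T\le Cc_1^2+QT^{-1/20}+QT^{-1/10}.$$
Choose $c_1$ small and then $C_0$ large, so that this is at most $1/2$. Pinsker's inequality bounds the total variation distance by $1/2$.

Any table errs at the flipped coordinate under exactly one of $\omega$ and $\omega'$. In each round, the two error probabilities therefore sum to at least $1/2$. For uniformly random $\omega$, the learner errs at each coordinate in each round with probability at least $1/4$. By (11) and (7), its average regret is at least
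$$\frac{\eta|\mathcal I|T}8\ge c\,n\min\{k,\sqrt{k\log T}\}\sqrt{kT}=c\,nk\sqrt{T\min\{k,\log T\}}.\qquad∎$$
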